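# The Minimax Rate for Predicting Dynamic Networks with Node Heterogeneity and Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the next snapshot can be predicted in the dynamic network model of Jiang, Yao and Yu (2026). The network has $p$ nodes, $q$ observed traits and $d$ latent traits. Its edges are independent stationary Markov chains, observed at $n\ge4$ times. Under logarithmic loss summed over pairs, the minimax excess risk has order $pd\log\log n/n$ for every covariate array when $q\le pd$. For general $q$ and the worst covariates, it has order $\min(pd+q,p^2)\log\log n/n$. No condition on boundedness, mixing, incoherence or identifiability is imposed.

The upper bound extends to independent stationary two-state chains whose transition probabilities are polynomials of bounded degree in a common parameter, and it does not depend on the number of chains. The polynomial form matters. With a logistic link and unbounded latent effects of rank at most $d_0$, where $6\le d_0\le p/2$, the risk is at least of order $pd_0\log(p/d_0)/n$. The results are information-theoretic, and no efficient algorithm is claimed.

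## 1 Introduction

Autoregressive network models treat each pair of nodes as a two-state Markov chain (Jiang, Li and Yao, 2023). Jiang et al. (2025) added node heterogeneity, and Wang, Xu and Yu (2026) gave minimax bounds for estimation in a multilayer block version. Jiang, Yao and Yu (2026), hereafter JYY, combine node heterogeneity with observed and latent homophily. One of their stated aims is to predict future networks with statistical guarantees. We ask how good such a guarantee can be.

The guarantee in JYY comes from parameter estimation. Their Theorem 3 states an error of order $D_n+1/p$. Here $D_n\ge\sigma_n\{\log(np)/p\}^{1/2}$, and $\sigma_n^2$ is the largest variance of a pilot estimate of a transition probability. The theorem needs well-conditioned covariates, bounded parameters and accurate pilots, which are their Conditions (C1)–(C3). It also needs a good initial value, for which they impose (C4)–(C6). For relative frequencies, with probabilities bounded away from 0 and 1, we have $\sigma_n^2\asymp1/n$. The resulting bound on the total squared forecast error is therefore no smaller in order than $p\log(np)/n+1$.

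Prediction, however, does not require the parameters to be estimable. For one unrestricted stationary two-state chain, the minimax risk under logarithmic loss has order $\log\log n/n$ (Falahatgar et al., 2016). Applying this to every pair ignores the network structure and costs a factor $p^2$. Han, Jana and Wu (2023, Lemma 6) bound the risk in any stationary Markov model by its coding redundancy divided by $n-1$. That bound uses the structure, but the redundancy of a regular model grows like $\log n$ per parameter. For chains with three or more states, they show that this logarithm is unavoidable.

Table 1 compares these bounds with ours. Throughout, $\ell_n=\log\log(4n)$.

**Table 1.** Prediction bounds, summed over pairs, for independent stationary edges.

| Result | Further conditions | Loss | Order of the bound |
|---|---|---|---|
| JYY, Theorem 3, by plug-in | (C1)–(C3), good initial value, fixed $d,q$ | squared | $p^2D_n^2+1$ |
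| Falahatgar et al. (2016), pair by pair | none | logarithmic | $p^2\ell_n/n$ |
| Han, Jana and Wu (2023) | none | logarithmic | redundancy$/n$ |
| Theorem 1 | none | logarithmic | $\min(pd+q,p^2)\ell_n/n$ |

Our contributions are as follows.

- We prove that every forecast has worst-case logarithmic risk at least $c\,pd\,\ell_n/n$, whatever the covariates. The parametric rate is thus unattainable over the whole model. The proof places of order $pd$ copies of the single-chain obstruction of Falahatgar et al. (2016) in one network.
- We prove that this lower bound is sharp when $q\le pd$, for all $n\ge4$ and all $p$. This is the main technical step. It gives a guarantee without any of (C1)–(C6), and for fixed $d,q$ it replaces $\log(np)$ by $\ell_n$.
- We show that the linear link of JYY matters. With a logistic link and unbounded latent effects of fixed rank at least six, each node costs at least of order $\log p/n$.

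Section 2 describes the models, and Section 3 sets up the prediction problem. Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the Appendix.

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $\mathrm{kl}(x,y)$ for its Bernoulli version, and $I$ for mutual information. The affinity of two laws is $\sum_y\sqrt{P(y)P'(y)}$. The letters $c,C$ denote positive constants that may change between lines. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

## 2 Models

Let $\mathbf X_t=(X^t_{i,j})$ be the adjacency matrix of an undirected network at time $t$. The processes $(X^t_{i,j})_{t\ge1}$, $i<j$, are independent stationary Markov chains. In the model of JYY, their formation and dissolution probabilities are
$$
\begin{aligned}
A_{i,j}&=P(X^t_{i,j}=1\mid X^{t-1}_{i,j}=0)=\theta_i\theta_j(Z_{i,j}^\top\beta+U_{i,1}^\top\Lambda_1U_{j,1}),\\
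B_{i,j}&=P(X^t_{i,j}=0\mid X^{t-1}_{i,j}=1)=\eta_i\eta_j(Z_{i,j}^\top\nu+U_{i,2}^\top\Lambda_2U_{j,2}).
\end{aligned}\tag{1}
$$
The covariates $Z_{i,j}\in\mathbb R^q$ are known, and are absent if $q=0$. The unknowns are $\theta_i,\eta_i\ge0$, unit vectors $\beta,\nu$, unit vectors $U_{i,l}\in\mathbb R^{d_l}$, and diagonal matrices $\Lambda_l$. Put $d=d_1+d_2$. We allow every parameter value with $A_{i,j},B_{i,j}\in(0,1)$ for all $i<j$.

The upper bound uses only the following property.

**(P)** There are finitely many independent stationary two-state chains, indexed by $e$. Their transition probabilities $A_e(\xi),B_e(\xi)$ are known polynomials of degree at most $k$ in $\xi\in\mathbb R^K$. They take values in $(0,1)$ on an otherwise arbitrary parameter set $\Xi\subset\mathbb R^K$.

To verify (P) for model (1), write $A_{i,j}=\theta_i\theta_jZ_{i,j}^\top\beta+V_i^\top W_j$ with $V_i=\theta_iU_{i,1}$ and $W_j=\Lambda_1V_j$, and treat $B_{i,j}$ likewise. Alternatively, take the transition probabilities themselves as parameters. Thus (P) holds with
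$$
k=3,\qquad K=\min\{2(p+q+pd),\ p(p-1)\}.\tag{2}
$$

## 3 Prediction

### 3.1 Forecasts and their risk

A *forecast* assigns to $\mathbf X_1,\dots,\mathbf X_n$ a distribution $\widehat Q$ for $\mathbf X_{n+1}$. Its risk is
$$
\mathrm E\,\mathrm{KL}\{P(\mathbf X_{n+1}\in\cdot\mid\mathbf X_n)\,\|\,\widehat Q\}.
$$
This is its expected logarithmic loss minus that of an oracle who knows the parameters.

A forecast is *edgewise* if $\widehat Q$ is a product of Bernoulli laws with means $\widehat\pi_e$. Its risk is then
$$
\mathrm E\sum_e\mathrm{kl}(\pi_e,\widehat\pi_e),\qquad \pi_e=A_e(1-X_e^n)+(1-B_e)X_e^n.
$$
By Pinsker's inequality, this is at least $2\,\mathrm E\sum_e(\widehat\pi_e-\pi_e)^2$. Our upper bounds are attained by edgewise forecasts, so they also control squared error. Our lower bounds hold for all forecasts.

### 3.2 The cost of doubling the observation period

Fix the first snapshot and an integer $m\ge2$. Let $P^t_\xi$ be the conditional law of the next $t$ snapshots. Let $\rho(\xi,\xi')$ be minus the logarithm of the affinity of $P^m_\xi$ and $P^m_{\xi'}$.

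**Proposition 1.** *Let (P) hold with $\Xi$ finite. For each $\xi_0\in\Xi$ there is a probability distribution $Q_{\xi_0}$ such that*
$$
\mathrm{KL}(P_\xi^{2m}\|Q_{\xi_0})\le\rho(\xi,\xi_0)+CK\ell_m\qquad\text{for all }\xi\in\Xi,
$$
*where $C$ depends only on $k$.*

The coefficient of $\rho$ is exactly one. Because of this, an inequality of Haussler and Opper (1997) cancels the information contained in the first $m$ transitions. The next $m$ transitions then carry information at most $CK\ell_m$ about $\xi$, under any prior. Stationarity turns this into a bound on prediction risk.

## 4 Theoretical analysis

### 4.1 The minimax rate

Let $R_n(Z)$ be the infimum over forecasts of the supremum of the risk over model (1), for a given covariate array $Z$.

**Theorem 1.** *Let $n\ge4$, $p\ge2$, $q\ge0$ and $1\le d_1,d_2\le p$. There are universal constants $c,C$ such that, for every $Z$,*
$$
c\,\frac{pd\,\ell_n}{n}\le R_n(Z)\le C\,\frac{\min(pd+q,p^2)\,\ell_n}{n}.
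$$
*The upper bound is attained by an edgewise forecast. Moreover,*
$$
\sup_ZR_n(Z)\ge c\,\frac{\min(pd+q,p^2)\,\ell_n}{n}.
$$

**Remark 1.** Node heterogeneity alone forces the iterated logarithm. The proof gives the lower bound $cp\ell_n/n$ in the submodel $A_{i,j}=\theta_i\theta_j$, $B_{i,j}=\eta_i\eta_j$ with $\theta_i,\eta_i\le1$. In that construction a typical node forms a bounded number of ties during the observation period. When its first tie appears, the lifetime of that tie may lie on any of about $\log n$ scales, and learning which one costs $\log\log n$.

### 4.2 Extension to polynomial families

**Theorem 2.** *Let (P) hold and let $n\ge4$.*

*(i) Some edgewise forecast has risk at most $CK\ell_n/n$ for all $\xi\in\Xi$, where $C$ depends only on $k$.*

*(ii) If all $A_e,B_e$ lie in $[\delta,1-\delta]$ on $\Xi$ for some $\delta>0$, the bound improves to $CK/n$, where $C$ depends only on $k$ and $\delta$.*

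**Remark 2.** The number $N$ of chains does not appear, although standard arguments introduce it twice. First, the Euclidean covering bound for polynomial images of Zhang and Kileel (2023) contains a term $K\log N$. Second, passing from Hellinger distance to KL divergence by uniform smoothing costs a factor $\log(nN)$. Lemmas 2 and 3 avoid the first loss, and Lemmas 4 and 5 avoid the second.

### 4.3 The role of the link function

Latent space models often use a logistic link, as in Ma, Ma and Yuan (2020). Without bounds on the latent effects, Theorem 1 does not carry over to them.

**Theorem 3.** *Let $n\ge2$ and $6\le d_0\le p/2$. Consider independent stationary edges with $\operatorname{logit}A_{i,j}=H^{(1)}_{i,j}$ and $\operatorname{logit}B_{i,j}=H^{(2)}_{i,j}$, where $H^{(1)},H^{(2)}$ range over all symmetric matrices of rank at most $d_0$. The minimax risk is at least $c\,pd_0\log(p/d_0)/n$, for a universal constant $c$.*

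For fixed $n\ge4$, $d$, $d_0$ and $q$, the risk per node therefore stays bounded as $p\to\infty$ in model (1), and diverges in the logistic model.

## 5 Summary and Discussion

For independent stationary edges, the best uniform guarantee under logarithmic loss in the model of JYY has order $pd\log\log n/n$ when $q\le pd$. Attaining it needs none of the conditions used to estimate the individual parameters.

Several questions remain. Our forecast comes from a minimax argument, and we do not know whether a polynomial-time method attains the same rate. The lower bounds concern logarithmic loss, so squared error may admit a smaller rate. For one chain, Han, Jana and Wu (2023) determine how the iterated logarithm disappears as the spectral gap grows. We have not established the network version of that result, and we do not treat dependent edges.

## Appendix A

### A.1 Proof of Proposition 1

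We partition a $\rho$-ball into cells of small Hellinger diameter (Lemmas 1–3), and then construct one code for each cell (Lemmas 4 and 5). Constants in this subsection depend only on $k$. Put $L=\log(2m+1)$.

Let $a_e(\xi)$ be the probability that chain $e$ leaves its initial state, and $b_e(\xi)$ the probability that it returns from the other state. Thus $(a_e,b_e)$ is $(A_e,B_e)$ or $(B_e,A_e)$. For fixed $e$ we write $a,a',a_0,\dots$ for the values at $\xi,\xi',\xi_0,\dots$, and likewise for $b$. Define
$$
h(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)},\qquad g(x,y)=\frac{h(x,y)}{x+y+1/m},
$$
and put $\omega(x)=\min(1,mx)$ and $v(x)=\min(x,1-x)$. Since $2h=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$,
$$
h(x,y)\asymp\frac{(x-y)^2}{v(y)+|x-y|},\qquad h(x,y)\le|x-y|,\qquad g\le1.\tag{3}
$$
If $x>4y$, then $h(x,y)\ge x/8$ and hence $g(x,y)\ge\omega(x)/18$. Therefore
$$
\omega(x)\le4\omega(y)+18g(x,y),\qquad g(x,y)<\tfrac1{18}\ \Longrightarrow\ 1+mx\le4(1+my).\tag{4}
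$$
We also have
$$
g(x,y)\le18\{g(x,z)+g(z,y)\}.\tag{5}
$$
This is trivial if $g(x,z)\ge1/18$. Otherwise use $h(x,y)\le2h(x,z)+2h(z,y)$ and compare the denominators by (4).

For chain $e$ and parameters $\xi,\xi'$, let $\rho_e$ be minus the log affinity over $m$ steps, so that $\rho=\sum_e\rho_e$. Let $\mathcal H_e$ be one minus the affinity over $2m$ steps. Put
$$
\Delta_e(\xi,\xi')=\{1+m\min(a+a',b+b')\}\{g(a,a')+\omega(a+a')g(b,b')\}.
$$

**Lemma 1.** *We have $\mathcal H_e\lesssim\Delta_e\lesssim\rho_e$. With $\gamma=h(a,a')+a'h(b,b')$, we also have $\gamma\lesssim\mathcal H_e\lesssim m^2\gamma$.*

*Proof.* Put $\bar a=1-\sqrt{(1-a)(1-a')}=h(a,a')+\sqrt{aa'}$ and $\kappa_a=h(a,a')/\bar a$. Define $\bar b,\kappa_b$ likewise, and let $u=\min(\bar a,\bar b)$. Since $(a+a')/2\le\bar a\le a+a'$,
$$
\Delta_e\asymp(1+mu)\{\kappa_a\omega(\bar a)+\kappa_b\omega(\bar a)\omega(\bar b)\}.
$$
Run an auxiliary chain with leaving probability $\bar a$ and return probability $\bar b$. Let $N_a,N_b$ count its departures and returns in $t$ steps. Multiplying square roots along a path shows that the affinity over $t$ steps equals
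$$
\mathrm E(1-\kappa_a)^{N_a}(1-\kappa_b)^{N_b}.\tag{6}
$$
For $t\in\{m,2m\}$, we have $P(N_a\ge1)\asymp\omega(\bar a)$ and $P(N_b\ge1)\asymp\omega(\bar a)\omega(\bar b)$. For the second lower bound, require each of the first two sojourns to end within $\lfloor m/2\rfloor$ steps.

Departures and returns alternate. After the first jump of either kind, the expected number of further jumps of that kind is therefore at most $2mu$. Hence $\mathcal H_e\le\kappa_a\mathrm EN_a+\kappa_b\mathrm EN_b\lesssim\Delta_e$.

Now take $t=m$. By (6), $\rho_e\ge\max\{\kappa_aP(N_a\ge1),\kappa_bP(N_b\ge1)\}$. This gives $\rho_e\gtrsim\Delta_e$ when $mu<4$. If $mu\ge4$, there are at least $mu/8$ disjoint time blocks of length $2\lceil1/u\rceil$. Given the past, each block contains jumps of both kinds with probability at least $\{1-\exp(-1)\}^2>1/3$. So (6) is at most $\{1-\max(\kappa_a,\kappa_b)/3\}^{mu/8}$, and again $\rho_e\gtrsim\Delta_e$.

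One minus the two-step affinity equals $(2-\bar a)h(a,a')+\sqrt{aa'}\,h(b,b')$. This is at most $\mathcal H_e$, and at least $\frac12\{h(a,a')+\bar a\,h(b,b')\}\ge\gamma/4$. Finally, for $t=2m$ we have $\mathrm EN_a\le2m\bar a$ and $\mathrm EN_b\le4m^2\bar a\bar b$. Since $\bar a\le5a'+8h(a,a')$, this gives $\mathcal H_e\lesssim m^2\gamma$. ∎

We use the following published fact. It combines the $O(K\log(2k))$ bound on pseudo-dimension that follows from Warren (1968) with the packing bound of Haussler (1995). See Anthony and Bartlett (1999, Theorems 8.3, 11.3 and 18.4).

**Covering fact.** Let $f$ be a random polynomial of degree at most $k$ on $\mathbb R^K$. Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing, and let $0<\epsilon<1$. Then $\Xi$ can be partitioned into at most $(C/\epsilon)^{CK}$ cells, within each of which $\mathrm E|\sigma(f(\xi))-\sigma(f(\xi'))|\le\epsilon$.

The next proof applies this fact to infinitely divisible random projections, a device related to the stable projections of Indyk (2006).

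**Lemma 2.** *Let $\mu_j:\Xi\to(0,1)$ be finitely many polynomials of degree at most $k$, and let $w_j\ge0$. Put $G(\xi,\xi')=\sum_jw_jg(\mu_j(\xi),\mu_j(\xi'))$. For $\xi_0\in\Xi$, $s>0$ and $0<\epsilon\le1$, the set $\{\xi\in\Xi:G(\xi,\xi_0)\le s\}$ can be partitioned into at most $(CL/\epsilon)^{CK}$ cells, within each of which $G\le\epsilon s$.*

*Proof.* Rescale the weights so that $s=1$. Write $\mu_j^0=\mu_j(\xi_0)$, $\delta_j=\mu_j-\mu_j^0$, $v_j=v(\mu^0_j)$ and $c_j=\mu_j^0+1/m$. Define
$$
\psi_j(x)=\sqrt{v_j^2+x^2}-v_j\asymp\frac{x^2}{v_j+|x|},\qquad\phi_j(x)=\frac{\psi_j(x)}{\psi_j(x)+c_j}.
$$

*Step 1: projection.* The map $y\mapsto\phi_j(\sqrt y)$ is a composition of Bernstein functions. It vanishes at zero and tends to one at infinity. Thus $\exp\{-w_j\phi_j(\sqrt y)\}$ is the Laplace transform of a random variable $\tau_j\ge0$ (Feller, 1971, Section XIII.7). Multiplying $\sqrt{2\tau_j}$ by an independent standard normal variable gives independent variables $\zeta_j$ with
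$$
\mathrm E\exp(\mathrm ix\zeta_j)=\exp\{-w_j\phi_j(x)\},\qquad P(\zeta_j=0)=\exp(-w_j).
$$
Let $T$ be large, and let $[\,\cdot\,]$ denote truncation to $[-T-1,T+1]$. Put $f(\xi)=\sum_j\zeta_j\delta_j(\xi)$. The covering fact partitions the ball into at most $(CT)^{CK}$ cells, within which $\mathrm E|[f(\xi)]-[f(\xi')]|\le1/T$.

Fix a cell and a point $\xi_1$ in it. Write $\mu_j^1=\mu_j(\xi_1)$, $g_j=g(\mu_j^1,\mu_j^0)$ and $S=\{j:g_j\ge1/18\}$. Then $\sum_jw_jg_j\le1$ and $\sum_{j\in S}w_j\le18$. For $j\notin S$, (3) and (4) give
$$
c_j\asymp\mu_j^1+1/m,\qquad\psi_j(\delta_j(\xi_1))/c_j\asymp g_j.\tag{7}
$$

*Step 2: coordinates outside $S$.* Put $\tilde f=\sum_{j\notin S}\zeta_j\delta_j$. The event that $\zeta_j=0$ for all $j\in S$ is independent of $\tilde f$ and has probability at least $\exp(-18)$. Hence $\mathrm E|[\tilde f(\xi)]-[\tilde f(\xi_1)]|\lesssim1/T$ for every $\xi$ in the cell.

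By convexity, $\psi_j(tx)\le t\psi_j(x)$ for $0\le t\le1$. The truncation inequality for characteristic functions and (7) then give
$$
P(|\tilde f(\xi_1)|>T)\le7\sup_{0\le t\le1/T}\{1-\mathrm E\cos(t\tilde f(\xi_1))\}\lesssim\frac1T\sum_{j\notin S}w_jg_j\le\frac1T.
$$
It follows that $\mathrm E\min(1,|\tilde f(\xi)-\tilde f(\xi_1)|)\lesssim1/T$. Put $x_j=\mu_j(\xi)-\mu_j^1$. Since $1-\cos x\le2\min(1,|x|)$, we obtain, once $T$ exceeds a constant,
$$
\sum_{j\notin S}w_j\phi_j(x_j)=-\log\mathrm E\cos\{\tilde f(\xi)-\tilde f(\xi_1)\}\lesssim1/T.
$$

For $0<t\le1$ we claim that
$$
h(\mu_j(\xi),\mu_j^1)\lesssim t^{-1}\psi_j(x_j)+t\,\psi_j(\delta_j(\xi_1)).
$$
If $v(\mu_j^1)\ge v_j/2$, the left side is $\lesssim\psi_j(x_j)$ by (3). If $|x_j|\ge tv_j$, it is at most $|x_j|\lesssim\psi_j(x_j)/t$. In the remaining case it is at most $tv_j$, and $|\delta_j(\xi_1)|>v_j/2$ gives $v_j\lesssim\psi_j(\delta_j(\xi_1))$. This proves the claim.

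By the claim, (7) and $g\le1$, we have $g(\mu_j(\xi),\mu_j^1)\lesssim\phi_j(x_j)/t+tg_j$ for $j\notin S$. Take $t=T^{-1/2}$, sum over $j$, and apply (5). For any two points of the cell, the coordinates outside $S$ contribute at most $CT^{-1/2}$ to $G$. This is at most $\epsilon/2$ for a suitable $T\asymp\epsilon^{-2}$.

*Step 3: coordinates in $S$.* By (3), $g(x,y)\le|\log(1+mx)-\log(1+my)|$. If $S$ has positive weight, apply the covering fact to $\mu_j$, with $j\in S$ drawn with probability proportional to $w_j$. Take $\sigma(x)=\log(1+mx)/L$ on $[0,1]$, and accuracy $\epsilon/(36L)$. This splits the cell into at most $(CL/\epsilon)^{CK}$ parts, within which $S$ contributes at most $\epsilon/2$. ∎

The natural weights for Markov paths depend on the unknown parameter. Three successive applications of Lemma 2 deal with this.

**Lemma 3.** *For $0<r\le s$, the set $\mathcal B=\{\xi\in\Xi:\rho(\xi,\xi_0)\le s\}$ can be partitioned into at most $(CLs/r)^{CK}$ cells, within each of which $\sum_e\mathcal H_e\lesssim r$.*

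*Proof.* For $\xi_*\in\mathcal B$ put $\lambda_*=1+m\min(a_*,b_*)$ and
$$
G_e^*(\xi,\xi')=\lambda_*\{g(a,a')+\omega(a_*)g(b,b')\},\qquad G^*=\sum_eG_e^*.
$$
Write $\lambda_i$ and $G^{(i)}$ for these quantities when $\xi_*=\xi_i$. With $\Delta_*=\Delta_e(\xi_*,\xi_0)$, we have
$$
\lambda_*\le4\lambda_0+18\Delta_*,\qquad\lambda_*\omega(a_*)\le16\lambda_0\omega(a_0)+18\Delta_*.\tag{8}
$$
If $\lambda_*\le4\lambda_0$, this follows from the first part of (4). Otherwise $\omega(a_*)=1$, and the second part of (4) gives $g(a_*,a_0)+g(b_*,b_0)\ge1/18$. Then $\Delta_*\ge\lambda_*/18$, which again proves (8).

By (8) and $g\le1$, we have $G^*_e(\xi,\xi_0)\le16\Delta_e(\xi,\xi_0)+36\Delta_*$. Lemma 1 gives $G^*(\xi,\xi_0)\lesssim s$ on $\mathcal B$. By Lemma 2, any subset of $\mathcal B$ can therefore be split into at most $(CLs/r)^{CK}$ cells within which $G^*\le r$.

Split $\mathcal B$ using $G^{(0)}$. In each cell choose a point $\xi_1$ and split that cell using $G^{(1)}$. In each new cell choose a point $\xi_2$ and split it using $G^{(2)}$. For $\xi,\xi'$ in a final cell, put
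$$
\epsilon_e=G_e^{(2)}(\xi,\xi')+\sum_{z\in\{\xi,\xi'\}}\{G_e^{(0)}(z,\xi_1)+G_e^{(1)}(z,\xi_2)\}.
$$
Then $\sum_e\epsilon_e\le5r$, so it suffices to prove $\mathcal H_e\lesssim\epsilon_e$. As $\mathcal H_e\le1$, we may assume $\epsilon_e<1/18$.

Suppose first that $m(a+a')\le14$. The first factor of $\Delta_e(\xi,\xi')$ is then at most 15, and (4) gives $\omega(a+a')\le8\omega(a_2)+18\epsilon_e$. Thus $\Delta_e(\xi,\xi')\lesssim\epsilon_e$.

Otherwise $ma>7$ or $ma'>7$, and (4) forces $\omega(a_1)=\omega(a_2)=1$. Consequently $g(b,b_2)$ and $g(b',b_2)$ are below $1/18$, as are $g(a,a_2)$ and $g(a',a_2)$. By (4) again, $1+m\min(a+a',b+b')\le8\lambda_2$. Thus $\Delta_e(\xi,\xi')\le8G_e^{(2)}(\xi,\xi')$. Lemma 1 finishes both cases. ∎

The next lemma bounds a sum of the type introduced by Shtarkov (1987). Its dimension count follows the idea that Rónyai, Babai and Ganapathy (2001) use for zero patterns of polynomials.

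**Lemma 4.** *Let $\mathcal C\subset\mathbb R^K$ be finite and nonempty. Let $\gamma_j=\delta_j^2/(v_j+|\delta_j|)$ for finitely many constants $v_j>0$ and polynomials $\delta_j$ of degree at most $k$. Suppose $\sum_j\gamma_j\le r$ on $\mathcal C$. Put $\Gamma(S)=\max_{\xi\in\mathcal C}\prod_{j\in S}\gamma_j(\xi)$ and $c_*=4^{-k}/2$. Then*
$$
\sum_Sc_*^{|S|}\Gamma(S)\le2\cdot4^K\exp(3r).
$$

*Proof.* Fix an integer $t\ge0$. The polynomials of degree at most $kt$, restricted to $\mathcal C$, form a space of dimension $J\le\binom{K+kt}{K}\le2^{K+kt}$. Choose $\xi_1,\dots,\xi_J\in\mathcal C$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, every such polynomial $f$ satisfies $|f(\xi)|\le\sum_l|f(\xi_l)|$ on $\mathcal C$.

For $\gamma(x)=x^2/(v+x)$ with $v,x>0$, and for $y\ge0$,
$$
\gamma(x)\,y/x\le\gamma(y)+\sqrt{\gamma(x)\gamma(y)}.
$$
For $y\ge x$ this holds because $\gamma(x)/x$ increases. For $y<x$ it holds because $\gamma(x)/x^2$ decreases.

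Let $|S|\le t$ with $\Gamma(S)>0$, and let $\xi$ attain $\Gamma(S)$. Write $\Gamma_l(S)=\prod_{j\in S}\gamma_j(\xi_l)$. Apply the first inequality to $f=\prod_{j\in S}\delta_j$, and then the second to each factor. This gives
$$
\Gamma(S)\le\sum_{l=1}^J\prod_{j\in S}\gamma_j(\xi)\frac{|\delta_j(\xi_l)|}{|\delta_j(\xi)|}\le\sum_{l=1}^J\sum_{S'\subset S}\Gamma_l(S\setminus S')\sqrt{\Gamma_l(S')\Gamma(S')}.
$$
Put $\Sigma_t=\sum_{|S|\le t}\Gamma(S)$, and note that $\sum_S\Gamma_l(S)=\prod_j\{1+\gamma_j(\xi_l)\}\le\exp(r)$. Summing over $|S|\le t$ and using the Cauchy–Schwarz inequality gives $\Sigma_t\le J\exp(3r/2)\sqrt{\Sigma_t}$. Hence $\Sigma_t\le4^{K+kt}\exp(3r)$. Multiply by $c_*^t$ and sum over $t$. ∎

**Lemma 5.** *Let $\xi'\in\mathcal C\subset\Xi$, and suppose $\sum_e\mathcal H_e(\xi,\xi')\le r$ for all $\xi\in\mathcal C$. Then some distribution $Q$ satisfies $\mathrm{KL}(P_\xi^{2m}\|Q)\lesssim K+rL$ for all $\xi\in\mathcal C$.*

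*Proof.* Give each chain two indices $j$, with $(\delta_j,v_j)$ equal to $(a-a',\,v(a'))$ and $(a'(b-b'),\,a'v(b'))$. Let $\gamma_e(\xi)$ be the sum of the two corresponding functions $\gamma_j$. By (3) and Lemma 1, $\gamma_e\lesssim\mathcal H_e\lesssim m^2\gamma_e$.

Define a probability distribution on sets $F$ of chains by $W(F)\propto c_*^{|F|}\max_{\mathcal C}\prod_{e\in F}\gamma_e$. Expanding each product and applying Lemma 4 bounds the normalizing constant. Therefore
$$
W(F)\ge\exp\{-C(K+r)\}\prod_{e\in F}c_*\gamma_e(\xi)\qquad(\xi\in\mathcal C).\tag{9}
$$

Group the $2m$-step paths of chain $e$ by their four transition counts. There are at most $(2m+1)^4$ groups, and every likelihood is constant on each group. Let $M_e$ be the law that chooses a group uniformly and then a path uniformly within it. Write $P_e,P'_e$ for the path laws under $\xi,\xi'$, and set
$$
Q=\sum_FW(F)\bigotimes_{e\in F}M_e\bigotimes_{e\notin F}P'_e.
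$$

Fix $\xi\in\mathcal C$ and let $\mathcal E_e=\{y_e:P_e(y_e)>4P_e'(y_e)\}$. This set is a union of groups. On it $P_e\le4(\sqrt{P_e}-\sqrt{P_e'})^2$, so $P_e(\mathcal E_e)\le8\mathcal H_e$. Hence, for $y_e\in\mathcal E_e$,
$$
P_e(y_e)/M_e(y_e)\le(2m+1)^4P_e(\mathcal E_e)\lesssim m^6\gamma_e(\xi).
$$
In the sum defining $Q(y)$, keep only the term $F=\{e:y_e\in\mathcal E_e\}$. The factors $\gamma_e(\xi)$ cancel against those in (9), leaving
$$
\log\frac{P^{2m}_\xi(y)}{Q(y)}\le C(K+r)+CL|F|+\sum_{e\notin F}\log\frac{P_e(y_e)}{P'_e(y_e)}.
$$
Here $\mathrm E|F|\le8r$. Also, $\log x\le x-1$ gives
$$
\sum_{y_e\notin\mathcal E_e}P_e\log\frac{P_e}{P_e'}\le\sum_{y_e\notin\mathcal E_e}\frac{(P_e-P_e')^2}{P_e'}+P_e'(\mathcal E_e)-P_e(\mathcal E_e)\le18\mathcal H_e.
$$
The last step uses $(\sqrt{P_e}+\sqrt{P_e'})^2\le9P_e'$ outside $\mathcal E_e$. Taking expectations proves the lemma. ∎

*Proof of Proposition 1.* For $i\ge0$, apply Lemma 3 with $s=2^iK$ and $r=K/L$. This gives at most $(CL^22^i)^{CK}$ cells. For each cell, Lemma 5 gives a distribution within divergence $CK$ of all its members. Average these distributions uniformly over the cells, and mix over $i$ with weights $2^{-i-1}$. Call the result $Q_{\xi_0}$.

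Given $\xi$, take the least $i$ with $\rho=\rho(\xi,\xi_0)\le2^iK$. Then $2^i\le1+2\rho/K$, and
$$
\mathrm{KL}(P_\xi^{2m}\|Q_{\xi_0})\le CK\log(2L)+CK\log(1+2\rho/K).
$$
The function $C\log(1+2x)-x$ is bounded above on $[0,\infty)$, so the last term is at most $\rho+C'K$. Finally, $\log(2L)\lesssim\ell_m$. ∎

### A.2 Proof of Theorem 2

We use the elementary inequality
$$
I(\xi;Y\mid U,V)\le I(\xi;Y\mid U)\quad\text{if $Y$ and $V$ are independent given }(\xi,U).\tag{10}
$$
Superscripts $s{:}t$ denote ranges of times, and the subscript $-e$ denotes all chains other than $e$.

*Step 1: reduction to finite priors.* Edgewise forecasts form a compact finite-dimensional cube, on which each risk is convex and lower semicontinuous. For finite $\Xi$, the vectors that dominate some risk vector form a closed convex set. By the separating hyperplane theorem, a common bound on all Bayes risks is therefore met by one forecast at every $\xi$. Compactness extends this from finite subsets to arbitrary $\Xi$. So it suffices to bound the Bayes risk
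$$
\sum_eI(\xi;X_e^{n+1}\mid X^{1:n})
$$
for an arbitrary prior on a finite set $\Xi$.

*Step 2: reduction to an information increment.* Let $m=\lfloor n/2\rfloor$ and $m+1\le t\le n-1$. By (10), we may discard the first $n-t$ observations of chain $e$. Given $\xi$, the chains are independent and stationary, so we may then shift that chain alone in time. This gives
$$
I(\xi;X_e^{n+1}\mid X^{1:n})\le I(\xi;X_e^{t+1}\mid X_e^{1:t},X_{-e}^{1:n}).
$$
There are at least $n/4$ such values of $t$, and the right sides sum to $I(\xi;X_e^{m+2:n}\mid X_e^{1:m+1},X_{-e}^{1:n})$. Order the chains, and use (10) to discard the observations after time $m+1$ of the chains that follow $e$. The chain rule over $e$ now bounds the Bayes risk by
$$
\frac4nI(\xi;X^{m+2:n}\mid X^{1:m+1})\le\frac4n\{I(\xi;X^{2:2m+1}\mid X^1)-I(\xi;X^{2:m+1}\mid X^1)\}.\tag{11}
$$

*Step 3: bounding the increment.* Condition on $X^1$, and let $\Pi$ be the resulting law of $\xi$. Put $\Phi(\xi)=\sum_{\xi'}\Pi(\xi')\exp\{-\rho(\xi,\xi')\}$ and $Y=X^{2:m+1}$. The inequality of Haussler and Opper (1997) states that
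$$
I(\xi;Y)\ge-\mathrm E\log\Phi(\xi).\tag{12}
$$
For completeness, let $\bar P=\sum_\xi\Pi(\xi)P^m_\xi$ and $S=\sum_\xi\Pi(\xi)(P^m_\xi)^{1/2}$. Then
$$
-I(\xi;Y)=\mathrm E\log\frac{S(Y)}{P^m_\xi(Y)^{1/2}}+\mathrm E\log\frac{\bar P(Y)}{S(Y)P^m_\xi(Y)^{1/2}}.
$$
The first ratio has conditional mean $\Phi(\xi)$ given $\xi$, and the second has mean one. Jensen's inequality gives (12).

Now put $Q=\sum_{\xi'}\Pi(\xi')Q_{\xi'}$. Convexity of the log-sum-exp function and Proposition 1 yield
$$
\mathrm{KL}(P^{2m}_\xi\|Q)\le-\log\sum_{\xi'}\Pi(\xi')\exp\{-\mathrm{KL}(P^{2m}_\xi\|Q_{\xi'})\}\le CK\ell_m-\log\Phi(\xi).
$$
The mean of the left side is at least $I(\xi;X^{2:2m+1})$. Subtracting (12) and averaging over $X^1$ bounds the difference in (11) by $CK\ell_m$. This proves (i).

*Step 4: part (ii).* Constants may now depend on $\delta$. Put $V(\xi,\xi')=m\sum_e\{(a-a')^2+(b-b')^2\}$. The chain rule and Lemma 1 give $\mathrm{KL}(P^{2m}_\xi\|P^{2m}_{\xi'})\lesssim V\lesssim\rho$.

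Apply Lemma 2 with 2 in place of $m$ in the definitions of $g$ and $L$, and with all weights equal to $m$. Then $G\asymp V$. So $\{\rho(\cdot,\xi_0)\le2^iK\}$ splits into at most $(C2^i)^{CK}$ cells within which $\mathrm{KL}\lesssim K$. Represent each cell by the law of any one of its members. The mixture in the proof of Proposition 1 then gives that proposition with $CK$ in place of $CK\ell_m$, and Steps 1–3 apply unchanged. ∎

### A.3 Proof of Theorem 1

The upper bound follows from Theorem 2(i) and (2). For the lower bounds we use a prior on geometrically spaced rates, as Hao, Orlitsky and Pichapati (2018) do for a single chain. Let $J=\max\{2,\lfloor\frac12\log_2n\rfloor\}$, and let $b_1,\dots,b_M$ be independent and uniform on $\{2^{-1},\dots,2^{-J}\}$. Note that $b_u^2\ge1/(4n)$.

**Lemma 6.** *Let $G_1,\dots,G_M$ be disjoint sets of $s$ pairs each, and let $A_e=a=1/(2ns)$ for all $e$. Let each $B_e\in[1/(4n),1)$ be a function of $b=(b_1,\dots,b_M)$, with $B_e=b_u$ on $G_u$. Suppose the set $G_u^+$ of pairs whose $B_e$ depends on $b_u$ has at most $2s$ elements. Then every forecast has average risk at least $cM\ell_n/n$.*

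*Proof.* By the chain rule and (10), the Bayes risk satisfies
$$
I(b;X^{n+1}\mid X^{1:n})\ge\sum_uI(b_u;X^{n+1}_{G_u}\mid X^{1:n},b_{-u}).\tag{13}
$$
Fix $u$ and $b_{-u}$. The chains outside $G_u^+$ are then independent of $b_u$ and of the chains in $G_u^+$, so they can be ignored.

For $e\in G_u$ and $1\le t\le n-1$, consider the following history on $G_u^+$. The pair $e$ is present at exactly the last $t$ times, and all other pairs are always absent. Given $b$, this history has probability at least
$$
\Big(\prod_{e'\in G_u^+}\frac{B_{e'}}{a+B_{e'}}\Big)(1-a)^{2ns}\,a(1-b_u)^{t-1}\ge\frac{\exp(-4)}4\,a(1-b_u)^{t-1}.
$$
These histories are distinct. On each one, keep only the coordinate $X_e^{n+1}$ of the next snapshot. The $u$th term of (13) is then at least
$$
c\,sa\sum_{t=1}^{n-1}\min_z\mathrm E\{(1-b_u)^{t-1}\mathrm{kl}(b_u,z)\}=\frac{c}{2n}\,I\{b_u;\min(\tau,n)\}.
$$
Here $\tau\ge1$ is geometric with success probability $b_u$, and the equality is the chain rule for the indicators of $\{\tau=t\}$.

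If $b_u=2^{-j}$, then $P(2^j\le\tau<2^{j+1})\ge\exp(-1)\{1-\exp(-1)\}>1/5$. For $J\ge3$ we have $2^{J+1}\le n$, so Fano's inequality gives $I\{b_u;\min(\tau,n)\}\ge\frac15\log J-\log2$. This information is also at least $I(b_u;1\{\tau=1\})$, which is positive and depends only on $J$. Together the two bounds show that it is at least $c\log(2J)\gtrsim\ell_n$. ∎

It remains to place these families in model (1). Let $H$ be symmetric of rank at most $d_1$, with off-diagonal entries in $(0,1)$. Write $H_{i,j}=V_i^\top\Lambda V_j$ with $V_i\in\mathbb R^{d_1}$ and $\Lambda$ diagonal. Each $V_i$ is nonzero. Set
$$
\theta_i=\epsilon\|V_i\|,\qquad U_{i,1}=V_i/\|V_i\|,\qquad\Lambda_1=\Lambda/\epsilon^2.
$$
For any $Z$ and $\beta$, this gives $A_{i,j}\to H_{i,j}$ as $\epsilon\to0$. The same holds for $B$, with rank at most $d_2$. The risk of a fixed forecast is lower semicontinuous in $(A,B)$, so lower bounds for these limits apply to $R_n(Z)$. Exchanging presence and absence if necessary, we assume $d_2\ge d/2$. In each construction below, $A$ is the constant matrix of Lemma 6.

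*Node heterogeneity.* Choose $s=\lfloor p/2\rfloor$ anchor nodes and give them $\eta_j=3/4$. Give each other node $\eta_i=4b_i/3$, and set $B_{i,j}=\eta_i\eta_j$. Let $G_i$ consist of the pairs joining $i$ to the anchors. Then $|G_i^+|=p-1\le2s$, so Lemma 6 applies with $M\ge p/2$. This proves Remark 1, and the first lower bound when $d_2\le2$.

*Latent homophily.* For $d_2\ge3$, put $r=\lfloor(d_2-1)/2\rfloor\ge d_2/4$ and $s=\lfloor p/(2r)\rfloor\ge1$. Choose $r$ disjoint classes of $s$ anchors. For a non-anchor $i$ and an anchor $j$ in class $l$, set $B_{i,j}=B_{j,i}=b_{i,l}$. Set every other entry to $1/2$. After subtracting $1/2$ from all entries, only two off-diagonal blocks of rank at most $r$ remain. Hence $B$ has rank at most $2r+1\le d_2$. Lemma 6 applies with one set for each $(i,l)$, so $M\ge rp/2\ge pd/16$. This completes the first lower bound.

*Observed homophily.* For $q\ge1$, let $M=\min\{q,\binom p2\}$ and $s=1$. Let $Z_e$ be the $u$th coordinate vector on the $u$th pair for $u\le M$, and zero on all other pairs. Set $B_e=3/4+Z_e^\top w$, where $w_u=b_u-3/4$ for $u\le M$ and $w_u=0$ otherwise. This has the form (1) with $\eta_i=\|w\|^{1/2}$, $\nu=w/\|w\|$ and a constant latent term. Lemma 6 gives $R_n(Z)\ge cM\ell_n/n$. Since $\max(pd,M)\gtrsim\min(pd+q,p^2)$, the last assertion follows. ∎

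### A.4 Proof of Theorem 3

We encode a sparse pattern by the roots of a polynomial, as in Chanpuriya et al. (2020). Put $r=\lfloor(d_0-2)/4\rfloor\ge d_0/9$ and $s=\lfloor p/(2r)\rfloor\ge p/d_0$. Choose $r$ disjoint classes of $s$ anchors. For each of the at least $p/2$ other nodes $i$ and each class $l$, draw a partner $j_{i,l}$ independently and uniformly from that class. For each anchor $j$, set
$$
H_{i,j}=H_{j,i}=-\log(n-1)-x\prod_{l=1}^r(j-j_{i,l})^2,
$$
and set all other entries to zero. Each row of the off-diagonal block is a polynomial in $j$ of degree $2r$, so $H$ has rank at most $4r+2\le d_0$.

Take $H^{(1)}=H$ and $H^{(2)}=-H$. Then $A_{i,j}+B_{i,j}=1$, so the snapshots are independent. By lower semicontinuity of the risk, we may let $x\to\infty$. In the limit, $i$ links to each of its partners with probability $1/n$ and never links to another anchor.

The problems indexed by $(i,l)$ are independent, so their Bayes risks add. With probability $(1-1/n)^n\ge1/4$, no link from $i$ to class $l$ has been observed, and the partner remains uniform on the class. The next snapshot then reveals the partner with probability $1/n$ and otherwise reveals nothing, so it carries information $(\log s)/n$. The total Bayes risk is therefore at least
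$$
\frac{rp\log s}{8n}\ge\frac{pd_0\log(p/d_0)}{72n}.\qquad∎
$$
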